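# A short proof of the characterization of comonotonic law invariant risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real valued law invariant coherent risk measure on $L_p$, $1\le p<\infty$, over a nonatomic probability space. A theorem of Shapiro asserts that four properties are equivalent: the risk measure is comonotonic; the extreme points of its dual set form one class of identically distributed densities; one such class generates the dual set; the risk measure is a mixture of Average Value-at-Risk measures. The mixing measure is then unique. We prove the theorem by a single cycle of four implications. The main step, the description of the extreme points, is reduced to one perturbation, made where the difference of two convex functions of a real variable is largest.

**Key Words:** coherent risk measures, comonotonicity, Kusuoka representation, extreme points, stop-loss transform

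## 1 Introduction

This paper gives a short proof of the main result of Shapiro [17, Theorem 3.1], which characterizes comonotonic law invariant coherent risk measures through their dual sets. We first fix the setting.

- Throughout, $(\Omega,\mathcal F,P)$ is a *nonatomic* probability space and $p\in[1,\infty)$.

Thus every event can be split into two parts of equal probability, and we can fix a random variable $U:\Omega\to(0,1)$ with uniform distribution. Put $\mathcal Z:=L_p(\Omega,\mathcal F,P)$ and $\mathcal Z^*:=L_q(\Omega,\mathcal F,P)$, where $1/p+1/q=1$, and write $\langle\zeta,Z\rangle:=\mathbb E[\zeta Z]$. A functional $\rho:\mathcal Z\to\mathbb R$ is a *coherent risk measure* (Artzner et al. [2]) if, for all $Z,Z'\in\mathcal Z$:

(A1) $\rho(Z)\ge\rho(Z')$ whenever $Z\ge Z'$ a.s.;

(A2) $\rho(Z+Z')\le\rho(Z)+\rho(Z')$;

(A3) $\rho(Z+a)=\rho(Z)+a$ for $a\in\mathbb R$;

(A4) $\rho(tZ)=t\rho(Z)$ for $t\ge0$.

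It is *law invariant* if it takes equal values at identically distributed variables. Its *dual set* is

$$\mathfrak A:=\{\zeta\in\mathcal Z^*:\langle\zeta,Z\rangle\le\rho(Z)\ \text{ for all } Z\in\mathcal Z\}.\tag{1.1}$$

We use the standard duality theorem [13]: a coherent risk measure $\rho:\mathcal Z\to\mathbb R$ is norm continuous, $\mathfrak A$ is a nonempty convex weakly\* compact set of probability densities, and

$$\rho(Z)=\max_{\zeta\in\mathfrak A}\langle\zeta,Z\rangle,\quad Z\in\mathcal Z.\tag{1.2}$$

Let $F_Z$ be the distribution function of $Z$, and let $F_Z^{-1}(\tau):=\inf\{t:F_Z(t)\ge\tau\}$. The *Average Value-at-Risk* at level $\alpha\in[0,1)$ has two equivalent definitions (see, e.g., [1]):

$$\mathsf{AV@R}_\alpha(Z)=\inf_{t\in\mathbb R}\Big\{t+\frac{\mathbb E[Z-t]_+}{1-\alpha}\Big\}=\frac1{1-\alpha}\int_\alpha^1F_Z^{-1}(\tau)\,d\tau.\tag{1.3}$$

Since $Z\mathbf 1_B\le t\mathbf 1_B+[Z-t]_+$ for every $t$, the first formula gives

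$$\mathbb E[Z\mathbf 1_B]\le(1-\alpha)\,\mathsf{AV@R}_\alpha(Z)\quad\text{whenever }P(B)=1-\alpha.\tag{1.4}$$

The second shows that equality holds if $Z=F_Z^{-1}(U)$ and $B=\{U>\alpha\}$. Beyond these facts and elementary analysis, the proof of the theorem uses only the Krein-Milman Theorem.

The representation of comonotonic law invariant coherent risk measures on $L_\infty$ as mixtures of $\mathsf{AV@R}$ is due to Kusuoka [10]. Tasche [18] derived it from Schmeidler's theorem [16] on Choquet integrals; see also [7]. The assertion about extreme points is closely tied to the theorem that the extreme points of the set of functions majorized by a given function are its rearrangements. That rearrangements are extreme was shown by Ryff [14] and Luxemburg [11], and the harder converse by Ryff [15]. Carlier and Dana [4] obtained the corresponding description for cores of differentiable convex distortions of a probability.

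The proofs of Ryff's converse that we know work with the monotone rearrangement. They must treat separately the places where it takes infinitely many values and those where it is a step function; see [5, Section 2] and [6, Section 3], which deal with more general settings. The shorter argument for this point in [17] has a gap (Remark 2.1).

Our simplification has two sources. First, we use stop-loss transforms in place of rearrangements. A maximum principle then shows where to perturb, and the case distinction disappears. Second, we find the extreme points first and deduce the other properties from them. The generating density then lies in $\mathcal Z^*$ automatically, and one application of Fubini's theorem gives the mixture. The measure-preserving transformations, majorization lemmas and differential equation of [17] are not needed.

## 2 A preliminary result

For $\eta\in\mathcal Z^*$, let $\mathcal O(\eta)\subset\mathcal Z^*$ be the class of all random variables with the same distribution as $\eta$. Remark 3.2 compares this class with the orbit of $\eta$ under measure-preserving bijections.

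**Definition 2.1** *The dual set of $\rho$ is* generated *by $\eta\in\mathcal Z^*$ if*

$$\rho(Z)=\sup_{\zeta\in\mathcal O(\eta)}\langle\zeta,Z\rangle,\quad Z\in\mathcal Z.\tag{2.1}$$

The *stop-loss transform* of an integrable random variable $\zeta$ is

$$C_\zeta(c):=\mathbb E[\zeta-c]_+=\max_{B\in\mathcal F}\mathbb E[(\zeta-c)\mathbf 1_B],\quad c\in\mathbb R.\tag{2.2}$$

It is continuous and tends to zero as $c\to+\infty$. Its right derivative is $-P(\zeta>c)$, so $C_\zeta=C_\eta$ iff $\zeta$ and $\eta$ have the same distribution.

A point of a convex set is *extreme* if it is not the midpoint of two distinct points of the set.

**Proposition 2.1** *Let $\psi:\mathbb R\to\mathbb R$ be convex, with $\psi(c)=1-c$ for $c\le0$ and $\psi(c)\to0$ as $c\to+\infty$. An element $\zeta$ of the convex set*

$$\mathfrak K_\psi:=\{\zeta\in\mathcal Z^*:\ \mathbb E[\zeta]=1,\ C_\zeta\le\psi\}$$

*is extreme iff $C_\zeta=\psi$.*

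**Proof.** Suppose that $C_\zeta=\psi$ and $\zeta=(\zeta_1+\zeta_2)/2$ with $\zeta_1,\zeta_2\in\mathfrak K_\psi$. For each $c$, the nonnegative variable

$$[\zeta_1-c]_++[\zeta_2-c]_+-2[\zeta-c]_+$$

has nonpositive mean, so it vanishes a.s. It is positive wherever $c$ lies strictly between $\zeta_1$ and $\zeta_2$. Letting $c$ run over the rationals, we get $\zeta_1=\zeta_2$ a.s.

Conversely, let $\zeta\in\mathfrak K_\psi$ and suppose that the continuous function $D:=\psi-C_\zeta\ge0$ is not identically zero. It tends to zero at $+\infty$, and it vanishes for $c\le 0$ because $C_\zeta(c)\ge1-c$. Hence $D$ has a largest maximizer $m$, and $D(m)>0$. Choose $\varepsilon>0$ so small that $D\ge\varepsilon$ on $I:=[m-2\varepsilon,m+2\varepsilon]$.

The event $B:=\{|\zeta-m|<\varepsilon\}$ has positive probability. Otherwise $C_\zeta$ would be affine on $[m-\varepsilon,m+\varepsilon]$, so $D$ would be convex there, and

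$$2D(m)\le D(m-\varepsilon)+D(m+\varepsilon)<2D(m).$$

Split $B$ into two events $B_1,B_2$ of equal probability and put $h:=\varepsilon(\mathbf 1_{B_1}-\mathbf 1_{B_2})$. Then $h$ is bounded and nonzero, and $\mathbb E[h]=0$. For $c\in I$,

$$C_{\zeta\pm h}(c)\le C_\zeta(c)+\varepsilon\le\psi(c).$$

Now let $c\notin I$. Wherever $h\ne0$, both $\zeta$ and $\zeta\pm h$ lie in $I$. So $[\zeta\pm h-c]_+-[\zeta-c]_+$ equals $\pm h$ if $c$ is to the left of $I$, and $0$ if $c$ is to the right. Taking expectations gives $C_{\zeta\pm h}(c)=C_\zeta(c)\le\psi(c)$. Thus $\zeta\pm h\in\mathfrak K_\psi$, and $\zeta$ is not extreme. ∎

**Remark 2.1** Proposition 2.1 is a form of Ryff's theorem [15]. The perturbation $h$ is the usual one, and appears for $\mathsf{AV@R}$ in [17, Example 1]. Comparing distributions through the difference of convex potentials is also a familiar device, for instance in martingale transport [3]. What we have not seen used for Ryff's theorem is the choice of $m$, which lets this one perturbation cover every case.

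The proof of [17, Theorem 2.1(v)] instead infers $2\zeta-\eta\in\mathfrak A$ from $\zeta\in\mathfrak A$, where $\eta$ generates $\mathfrak A$. That inference is not valid. For $\mathsf{AV@R}_{3/4}$, take $\zeta=1$ and $\eta=4\cdot\mathbf 1_{\{U>3/4\}}$; then $2\zeta-\eta=-2$ with probability $1/4$.

## 3 Comonotonicity and AV@R representations

Two random variables $X,Y$ are *comonotonic* if the pair $(X,Y)$ has the distribution of $(F_X^{-1}(U),F_Y^{-1}(U))$. In that case $F_{X+Y}^{-1}=F_X^{-1}+F_Y^{-1}$ a.e. Also, two nondecreasing functions of the same random variable are comonotonic. Both statements hold because a nondecreasing function $f$ on $(0,1)$ agrees a.e. with the quantile function of $f(U)$. We call $\rho$ *comonotonic* if it is additive on comonotonic pairs in $\mathcal Z$.

**Theorem 3.1** (Shapiro [17]) *Let $(\Omega,\mathcal F,P)$ be nonatomic, let $p\in[1,\infty)$, and let $\rho:\mathcal Z\to\mathbb R$ be a law invariant coherent risk measure with dual set $\mathfrak A$. The following are equivalent:*

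(a) *$\rho$ is comonotonic;*

(b) *the set of extreme points of $\mathfrak A$ is a single class $\mathcal O(\eta)$;*

(c) *$\mathfrak A$ is generated by some $\eta\in\mathcal Z^*$;*

(d) *for some probability measure $\mu$ on $[0,1)$,*

$$\rho(Z)=\int_{[0,1)}\mathsf{AV@R}_\alpha(Z)\,d\mu(\alpha),\quad Z\in\mathcal Z.\tag{3.1}$$

*Moreover, at most one such measure $\mu$ exists.*

Assertions (i), (iii) and (iv) of [17, Theorem 3.1] are (c)⇔(d), (a)⇔(c) and (a)⇔(b), respectively. Assertion (ii) is the uniqueness of $\mu$. The following lemma connects the theorem with Proposition 2.1.

**Lemma 3.1** *If $\rho$ is as in Theorem 3.1 and is comonotonic, then $\mathfrak A=\mathfrak K_\psi$ for a function $\psi$ satisfying the assumptions of Proposition 2.1.*

**Proof.** Put $g(t):=\rho(\mathbf 1_{\{U\le t\}})$ for $t\in[0,1]$. By law invariance, $\rho(\mathbf 1_B)=g(P(B))$ for every event $B$. The function $g$ is nondecreasing, with $g(0)=0$ and $g(1)=1$. It is continuous because $\rho$ is norm continuous and $p<\infty$. For $s<t$ and $r:=(s+t)/2$ we have

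$$\mathbf 1_{\{U\le s\}}+\mathbf 1_{\{U\le t\}}=\mathbf 1_{\{U\le r\}}+\mathbf 1_{\{U\le s\}\cup\{r<U\le t\}}.$$

The summands on the left are comonotonic, and both events on the right have probability $r$. By (A2), $g(s)+g(t)\le2g(r)$. So the continuous function $g$ is concave, and hence is the infimum of its affine majorants:

$$g(t)=\inf_{c\in\mathbb R}\{ct+\psi(c)\},\quad\text{where }\ \psi(c):=\max_{0\le s\le1}\{g(s)-cs\}.\tag{3.2}$$

The function $\psi$ is convex. For $c\le0$ the maximum is attained at $s=1$, so $\psi(c)=1-c$. For $c\ge1$, the points $s>1/c$ give negative values, so $0\le\psi(c)\le g(1/c)$. Therefore $\psi(c)\to0$ as $c\to+\infty$.

A simple variable with values $z_0<\dots<z_n$ can be written as $Z=z_0+\sum_{i=1}^n(z_i-z_{i-1})\mathbf 1_{B_i}$, where $B_i:=\{Z\ge z_i\}$. All terms and partial sums are nondecreasing functions of $Z$. Hence, for $\zeta\in\mathcal Z^*$ with $\mathbb E[\zeta]=1$,

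$$\rho(Z)-\langle\zeta,Z\rangle=\sum_{i=1}^n(z_i-z_{i-1})\big(g(P(B_i))-\mathbb E[\zeta\mathbf 1_{B_i}]\big).$$

Since simple variables are dense in $\mathcal Z$ and $\rho$ is continuous, this gives the first of the following equivalences for such $\zeta$. The other two follow from (3.2) and (2.2).

$$\begin{aligned}\zeta\in\mathfrak A&\iff\mathbb E[\zeta\mathbf 1_B]\le g(P(B))\ \text{ for all }B\in\mathcal F\\&\iff\mathbb E[(\zeta-c)\mathbf 1_B]\le\psi(c)\ \text{ for all }B\in\mathcal F,\ c\in\mathbb R\\&\iff C_\zeta\le\psi.\end{aligned}$$

All elements of $\mathfrak A$ have mean one, so $\mathfrak A=\mathfrak K_\psi$. ∎

**Proof of Theorem 3.1.** (a)⇒(b). By Lemma 3.1 and Proposition 2.1, the extreme points of $\mathfrak A$ are exactly the $\zeta\in\mathcal Z^*$ with $\mathbb E[\zeta]=1$ and $C_\zeta=\psi$. By the Krein-Milman Theorem there is at least one, say $\eta$. The two conditions then say precisely that $\zeta\in\mathcal O(\eta)$.

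(b)⇒(c). By the Krein-Milman Theorem, $\mathfrak A$ is the weakly\* closed convex hull of $\mathcal O(\eta)$. So (1.2) gives (2.1).

(c)⇒(d). By (2.1) we have $\eta\in\mathfrak A$, so $\eta$ is a density. Write $F:=F_\eta$ and $J:=\{c\ge0:F(c)<1\}$. The measure $(1-F(c))\,dc$ on $J$ has total mass $\mathbb E[\eta]=1$. Let $\mu$ be its image under the map $F:J\to[0,1)$.

Let $Z\in\mathcal Z$ and $\zeta\in\mathcal O(\eta)$. Then $\zeta=\int_J\mathbf 1_{\{\zeta>c\}}\,dc$ a.s., and $\mathbb E[\zeta|Z|]<\infty$. Fubini's theorem and (1.4) give

$$\begin{aligned}\langle\zeta,Z\rangle&=\int_J\mathbb E[Z\mathbf 1_{\{\zeta>c\}}]\,dc\\&\le\int_J(1-F(c))\,\mathsf{AV@R}_{F(c)}(Z)\,dc=\int_{[0,1)}\mathsf{AV@R}_\alpha(Z)\,d\mu(\alpha).\end{aligned}\tag{3.3}$$

By (2.1), the last integral is at least $\rho(Z)$. For the pair $\zeta':=F^{-1}(U)\in\mathcal O(\eta)$ and $Z':=F_Z^{-1}(U)$, equality holds in (3.3), because $\{\zeta'>c\}=\{U>F(c)\}$. Since $Z'$ is distributed as $Z$, the same integral equals $\langle\zeta',Z'\rangle\le\rho(Z')=\rho(Z)$. This proves (3.1).

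(d)⇒(a). Quantile functions of comonotonic variables add. By (1.3), each $\mathsf{AV@R}_\alpha$ is comonotonic, and hence so is the mixture (3.1).

Finally, let $\mu$ be any probability measure on $[0,1)$ satisfying (3.1), and put $d\nu(\alpha):=(1-\alpha)^{-1}d\mu(\alpha)$. By (1.3) and Fubini's theorem, for $t\in(0,1)$,

$$\rho(\mathbf 1_{\{U\le t\}})=\int_{[0,1)}\min\{t,1-\alpha\}\,d\nu(\alpha)=\int_0^t\nu\big([0,1-s)\big)\,ds.$$

The last integrand is finite and right continuous on $(0,1)$, so it is the right derivative of the left hand side. Thus $\rho$ determines $\nu([0,a))$ for every $a\in(0,1)$. It therefore determines $\nu$, and hence $\mu$. ∎

**Remark 3.1** Lemma 3.1 is known in substance (cf. [4]). The decomposition of a simple variable along its level sets is the one used by Schmeidler [16], and the midpoint argument appears in the proof of [18, Theorem 3.6]. Relation (3.2) is a version of the conjugacy between integrated quantiles and integrated distribution functions of Ogryczak and Ruszczyński [12]. The computation (3.3) is the classical level set proof of the Hardy-Littlewood rearrangement inequality [8], arranged so that it also produces $\mu$.

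**Remark 3.2** In [17] the proofs are carried out on $\Omega=[0,1]$ with its Borel sets and Lebesgue measure. There the class $\mathcal O(\eta)$ is identified with the orbit $\{\eta\circ T:T\in\mathfrak G\}$, where $\mathfrak G$ is the group of measure-preserving bijections. The orbit can be smaller than the class, but on this space both give the same supremum in (2.1).

To see this, let $\zeta\in\mathcal O(\eta)$ and $\varepsilon>0$. For each integer $k$, the sets $\{k\varepsilon\le\zeta<(k+1)\varepsilon\}$ and $\{k\varepsilon\le\eta<(k+1)\varepsilon\}$ have equal measure. Absorb the null sets among them into one pair of positive measure. Two standard Borel spaces carrying nonatomic measures of the same finite positive mass admit a measure-preserving Borel isomorphism [9, Theorem 17.41]. Applying this to each pair gives $T\in\mathfrak G$ with $\|\zeta-\eta\circ T\|_\infty\le\varepsilon$. The two suprema therefore agree, and on $[0,1]$ our proof also covers generation by an orbit.

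Property (b), however, must refer to the distributional class, as it does in the wording of [17, Theorem 3.1(iv)]. For $\rho(Z):=\int_0^1 2(1-\alpha)\mathsf{AV@R}_\alpha(Z)\,d\alpha$ we have $g(t)=2t-t^2$, and $\psi$ is the stop-loss transform of the uniform distribution on $[0,2]$. So $\eta(\omega):=2\omega$ and $\zeta(\omega):=2\,(2\omega\bmod1)$ are both extreme. They lie in different orbits: $\zeta=\eta\circ T$ a.e. would force $T(\omega)=T(\omega+\tfrac12)$ for a.e. $\omega<\tfrac12$, contradicting injectivity.
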